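# Decentralized Stochastic Bi-Level Optimization under the PL Condition without Bounded Variance: The Exact Order of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Y. Zhang et al. (2026) proved that decentralized stochastic bi-level optimization with a Polyak–Łojasiewicz (PL) lower level can be solved with $O(\kappa^9/(K(1-\lambda)^2\epsilon^5))$ samples per worker and as many communication rounds. They assume both mean-squared smoothness and a variance bound over the whole space. The latter fails even for least squares. We remove it, weaken the former to smoothness in $p$-th mean for any $p\in(1,2]$, and determine the resulting complexity. For small $\epsilon$ and initial gap $\Delta$, finding an $\epsilon$-stationary point with probability $1-\delta$ takes

$$\Theta\Big(\big(\kappa^4\Delta/\epsilon^2\big)^{p/(p-1)}\log(1/\delta)\Big)$$

samples in total, with constants depending only on $p$. For $p=2$ this is $\kappa^8\Delta^2\epsilon^{-4}\log(1/\delta)$. A Hessian-/Jacobian-free algorithm attains the bound, splits the samples evenly over the $K$ workers, and uses $\tilde O(\kappa^{7/2}\Delta/(\sqrt{1-\lambda}\,\epsilon^2))$ rounds. The lower bound needs only three variables and holds for every estimator, even one that sees entire sample functions.

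## 1. Introduction

We consider $K$ workers that exchange messages along the edges of a graph in order to solve

$$\min_{x\in\mathbb R^{d_x}}\ \mathcal L(x):=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$

Here $f=\frac1K\sum_kf^{(k)}$ and $g=\frac1K\sum_kg^{(k)}$, and worker $k$ can sample gradients of $f^{(k)}$ and $g^{(k)}$. The function $g(x,\cdot)$ is PL, so it may be nonconvex and have many minimizers.

Theorem 4.6 of Y. Zhang et al. (2026) finds an $\epsilon$-stationary point of $\mathcal L$ in $O(\kappa^9/(K(1-\lambda)^2\epsilon^5))$ iterations, where $\kappa$ is the condition number and $1-\lambda$ is the spectral gap. It requires global bounds on the gradient variance and on $\nabla_yf$. Linear regression with random features satisfies neither. We ask what can be achieved from smoothness of the samples alone.

**Challenges in algorithm design.** Without a variance bound, the noise can grow linearly with the distance from the initial point, and the lower-level variable may have to travel a distance of order $\kappa\Delta/\epsilon$. A penalty method multiplies this noise by the inverse penalty parameter. Momentum estimators also keep absorbing fresh noise at its current, large scale.

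**Challenges in convergence analysis.** The lower-level Hessian may be singular on $Y^*(x)$ and indefinite next to it. The iterates must therefore stay close to the solution set throughout the run. A union bound over time would ensure this, but would lose a logarithmic factor in the leading term.

**Contributions in algorithm design.** We give a penalty-free method that, after initialization, uses each sample only through the difference of its gradients at two nearby points. The absolute size of the noise then plays no role.

**Contributions in convergence analysis.** We prove upper and lower bounds that agree in $\epsilon$, $\kappa$, $\Delta$ and $\delta$ up to a constant factor (Theorems 4.5 and 4.6). The table compares the case $p=2$ with earlier work. Logarithms and terms of lower order in $1/\epsilon$ are omitted.

| Result | Lower level | Bounded variance | Samples per worker | Rounds |
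|---|---|---|---|---|
| Y. Zhang et al. (2026) | PL | required | $\frac{\kappa^9}{K(1-\lambda)^2\epsilon^5}$ | $\frac{\kappa^9}{K(1-\lambda)^2\epsilon^5}$ |
| X. Chen et al. (2026), $K=1$ | strongly convex | required | $\frac{\kappa^9}{\epsilon^4}$ | – |
| Theorem 4.5 | PL | not required | $\frac{\kappa^8}{K\epsilon^4}$ (optimal) | $\frac{\kappa^{7/2}}{\sqrt{1-\lambda}\,\epsilon^2}$ |
| Corollary 4.7(b) | PL | required | $\frac{\kappa^7}{K\epsilon^4}$ | $\frac{\kappa^{7/2}}{\sqrt{1-\lambda}\,\epsilon^2}$ |

## 2. Related Work

### 2.1. Centralized Stochastic Bi-level Optimization

For PL lower levels, Kwon et al. (2024b) obtained $\tilde O(\epsilon^{-5})$ under mean-squared smoothness. L. Chen et al. (2024) obtained $\tilde O(\kappa^{12}\epsilon^{-6})$ without it, and $\tilde O(\kappa^4\epsilon^{-2})$ with exact gradients. Shi et al. (2026) reached the last bound adaptively.

For strongly convex lower levels, mean-squared smoothness gives the order $\epsilon^{-4}$ (Kwon et al., 2024a; Gu et al., 2026), and X. Chen et al. (2026) proved $O(\kappa^9\epsilon^{-4})$. Lipschitz sample Hessians give $\epsilon^{-3}$ (Yang et al., 2023). Without sample smoothness the order is $\epsilon^{-6}$ (Pan & Yang, 2026; H. Zhang et al., 2026). All these stochastic results assume bounded variance.

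Growing variance has been studied for single-level problems; see Alacaoglu et al. (2025). Fazla et al. (2026) showed that quadratic growth of the variance raises the mean-squared-smooth complexity to $\epsilon^{-4}$. The idea of forcing an algorithm to travel to where the noise is large, which our lower bound uses, comes from that line of work.

### 2.2. Decentralized Stochastic Bi-level Optimization

Most decentralized methods, such as that of Gao et al. (2023), need a strongly convex lower level. Nonconvex lower levels are treated by Y. Zhang et al. (2026), the closest work, and by Ma et al. (2026). X. Zhang et al. (2025) allow heavy tails but still bound a moment of the noise uniformly in space. We know of no earlier complexity bound for (1) without such a uniform bound.

## 3. Algorithm Design

### 3.1. Problem Reformulation

Write $w=(x,y)$ and $\mathcal M=\{(x,y):y\in Y^*(x)\}$. At a point $w^\circ\in\mathcal M$, let $H=\nabla^2_{yy}g$, let $B=\nabla^2_{yx}g\in\mathbb R^{d_y\times d_x}$, and let $P$ be the orthogonal projector onto the range of $H$. Lemma A.1 shows that

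$$\nabla\mathcal L(x)=\nabla_1f(w^\circ)-B^\top v^*,\qquad v^*=H^\dagger\nabla_2f(w^\circ).\tag{2}$$

L. Chen et al. (2024) proved this formula under a PL condition on the penalty function. We use it directly. Staying near $\mathcal M$ and approximating $v^*$ both reduce to singular linear systems in $H$.

**Terminology.** The symbols $\nabla_1,\nabla_2$ denote gradients in $x$ and $y$. A sample $\xi$ is one draw for $f^{(k)}$ together with one draw for $g^{(k)}$. We put $V=(\nabla_1f,\nabla_2f,\nabla_2g)$ and write $V^{(k)}(w;\xi)$ for its sampled version on worker $k$. The constants $p,\mu,G,\Delta,\lambda$ are those of Section 4.1, in units where $\ell=1$. Thus $\kappa=1/\mu$, and we set $q=p/(p-1)$. The notation $\tilde O$ hides constants depending on $p$ and polylogarithmic factors in $\kappa,K,G,1+\Delta,1/\epsilon,1/\delta$.

### 3.2. The Algorithm

**Parameters.** Set

$$r=\frac{\epsilon}{10^5\kappa^2},\quad \eta=\frac{\mu r}4,\quad \tau_0=\frac{\mu r}{20},\quad T=\Big\lceil\frac{16\Delta}{\eta\epsilon}\Big\rceil,$$

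$$T_0=\Big\lceil2\kappa\log\frac{2\kappa G}r\Big\rceil,\quad J=\lceil3\sqrt\kappa\log(120\kappa)\rceil,\quad z_{\rm in}=\frac{12T_0G}{\tau_0}.$$

Let $\omega_s=(4/5)^s$, and let $S$ be the least integer with $\kappa\omega_S\le\epsilon/200$. Put $M=T_0+T(S+2)J$. Let $m$ and $m_1$ be the least odd integers with $m\ge4\log(8/\delta)+2$ and $m_1\ge\log(16M/\delta)$.

**Averaging.** For a precision $\theta$, let $R=\lceil\log(2/\theta)/\sqrt{1-\lambda}\rceil$. The routine $\mathrm{Avg}_\theta$ runs $R$ rounds of Chebyshev gossip, followed by $R$ rounds of coordinatewise maxima over closed neighborhoods. All workers end with the same vector (Lemma A.5), so all iterates below are common to them.

**Estimators.** An estimator has an odd number $m'$ of copies and a fixed list of stages with parameters $z_i\ge1$. Each worker keeps one accumulator per copy, initially zero. Stage $i$ prescribes a sample vector $Z$ and proceeds as follows.

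- For each copy, each worker evaluates $Z$ on $\lceil(4000z_i)^q/K\rceil$ fresh samples and adds the mean to its accumulator.
- For each copy, the workers apply $\mathrm{Avg}_\theta$ to the accumulators, without overwriting them. Here $\theta=e^{-m'}/(6m'K(\sum_jz_j)^2)$.
- Among the $m'$ results, they output the one that is the center of the smallest ball containing more than half of the results. Ties are broken by index.

**Products.** The routine $\mathrm{Prod}(w,u;\beta,m')$ is the one-stage estimator with $m'$ copies, $z=1/\beta$, and

$$Z=\frac{\|u\|}r\Big(\nabla g^{(k)}\big(x,y+ru/\|u\|;\xi\big)-\nabla g^{(k)}(x,y;\xi)\Big).$$

Its output $(h_1,h_2)$ has an $x$-block and a $y$-block, and is zero if $u=0$. The call *succeeds* if its output is within $\beta\|u\|$ of the network average of $\mathbb EZ$.

**Linear solves.** Let $\nu=\frac{\sqrt2-\sqrt\mu}{\sqrt2+\sqrt\mu}$ and $\alpha=\frac4{(\sqrt2+\sqrt\mu)^2}$. The routine $\mathrm{Solve}(w,c)$ starts from $u_{-1}=u_0=0$, iterates

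$$u_{i+1}=u_i-\alpha(h_{2,i}+\mu u_i-c)+\nu^2(u_i-u_{i-1}),$$

and returns $u_J$. Here $h_{2,i}$ is the $y$-block of $\mathrm{Prod}(w,u_i;\mu/40,m_1)$.

> **Algorithm 1.** Input: $w_{\rm in}=(x_0,y_{\rm in})$.
>
> **Initialization.** Starting at $y_{\rm in}$, repeat $y\leftarrow y-\hat g$ a total of $T_0$ times. Each $\hat g$ is the last block of a one-stage estimator with $Z=V^{(k)}(x_0,y;\xi)$, $z=z_{\rm in}$ and $m_1$ copies. Call the result $y_0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Run stage $t$ of the *tracker*, a single $T$-stage estimator with $m$ copies. For $t=0$ use $Z=V^{(k)}(w_0;\xi)$ and $z=z_{\rm in}$. For $t\ge1$ use $Z=V^{(k)}(w_t;\xi)-V^{(k)}(w_{t-1};\xi)$ and $z=160\kappa T^{1/p}$. Call its output $\hat V_t=(\hat f_1,\hat f_2,\hat g)$.
> 2. Set $v_0=0$. For $s=0,\dots,S$, compute $(h_1,h_2)=\mathrm{Prod}(w_t,v_s;\mu\omega_s/140,\,m+2(S-s))$. If $s<S$, set $v_{s+1}=v_s+\mathrm{Solve}(w_t,\hat f_2-h_2)$. If $s=S$, set $d_t=\hat f_1-h_1$.
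> 3. Let $u$ be $\mathrm{Solve}(w_t,\hat g)$, clipped to norm at most $3r/2$. Set $y_{t+1}=y_t-u$ and $x_{t+1}=x_t-\eta d_t/\|d_t\|$, with $0/0=0$.
>
> **Output.** Using a common seed, draw $m$ independent uniform indices from $\{0,\dots,T-1\}$. Return $\hat x=x_t$ for the drawn index with the smallest $\|d_t\|$.

### 3.3. Key Innovations in Algorithm 1

The building blocks are known:

- recursive gradient differences and normalized steps (Nguyen et al., 2017; Fang et al., 2018);
- majority selection (Nemirovski & Yudin, 1983) and selection among random iterates (Ghadimi & Lan, 2013);
- Chebyshev gossip (Scaman et al., 2017) and max-consensus (Yadav & Salapaka, 2007);
- finite-difference products in bi-level methods (Yang et al., 2023);
- the heavy ball method (Polyak, 1964), which accelerates locally under PL (Kassing & Weissmann, 2024).

Two choices make their combination optimal. First, the tracker is never refreshed, so its error depends on the steps taken and not on the noise at the current point. This is affordable because (2) needs $y$ only to accuracy $O(\epsilon/\kappa^2)$. Kwon et al. (2024a) made a similar observation under strong convexity.

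Second, Step 3 keeps $y_t$ near $Y^*(x_t)$ whatever $d_t$ is. The expensive products in Step 2 may therefore fail on a small fraction of the iterations, and need no union bound over time.

## 4. Convergence Analysis

### 4.1. Assumptions

**Assumption 4.1.** Samples are independent across draws and workers, and sampled gradients are unbiased. For some $p\in(1,2]$, every $k$, each $h\in\{f,g\}$ and all $w,w'$,

$$\mathbb E\|\nabla h^{(k)}(w;\xi)-\nabla h^{(k)}(w';\xi)\|^p\le\ell^p\|w-w'\|^p.$$

At the single input point, $\mathbb E\|\nabla h^{(k)}(w_{\rm in};\xi)\|^p\le G^p$.

**Assumption 4.2.** The Hessian $\nabla^2g$ is $\ell$-Lipschitz. For every $x$, the set $Y^*(x)$ is nonempty, $\|\nabla_2g(x,y)\|^2\ge2\mu(g(x,y)-\min g(x,\cdot))$ for all $y$, and $f(x,\cdot)$ is constant on $Y^*(x)$.

**Assumption 4.3.** We have $\mathcal L(x_0)-\inf\mathcal L\le\Delta$. Moreover, $\|\nabla_2f(x,y)\|\le\ell$ whenever $y\in Y^*(x)$ and $x\in\mathcal X:=\{x:\mathcal L(x)\le\mathcal L(x_0)+\Delta\}$.

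**Assumption 4.4.** The mixing matrix $W$ is symmetric, doubly stochastic and supported on the graph, and $\lambda=\|W-\frac1K\mathbf1\mathbf1^\top\|<1$.

We set $\kappa=\ell/\mu\ge1$. Dividing $f$ and $g$ by $\ell$ lets us take $\ell=1$; for general $\ell$, replace $\epsilon,\Delta,G$ by $\epsilon/\ell,\Delta/\ell,G/\ell$. Since $G$ and $\Delta$ are upper bounds, we take $G\ge1$ and $\Delta\ge1/\kappa$.

These assumptions are weaker than those of Y. Zhang et al. (2026), who also treat their bound $C_f$ on $\nabla_2f$ and the initial gap as finite constants. They assume that $g+\rho f$ is $\mu$-PL, and the lemmas they import from L. Chen et al. (2024) require this for all small $\rho\ge0$. For $y,y'\in Y^*(x)$ it gives

$$\rho^2\|\nabla_2f(x,y)\|^2\ge2\mu\rho\,(f(x,y)-f(x,y')).$$

Dividing by $\rho$ and letting $\rho\downarrow0$ shows that $f(x,\cdot)$ is constant on $Y^*(x)$, as in Lemma 4.3 of Shi et al. (2026).

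The gradient bound in Assumption 4.3 is automatic for nonnegative losses. If $f\ge0$ is $L_f$-smooth and $\Delta\ge\mathcal L(x_0)$, then $\|\nabla f\|^2\le2L_ff\le4L_f\Delta$ at the relevant points. It suffices to take $\ell\ge2\sqrt{L_f\Delta}$.

### 4.2. Convergence Rate

**Theorem 4.5.** *Let Assumptions 4.1–4.4 hold, and let $0<\epsilon\le1$ and $0<\delta\le1/4$. With probability at least $1-\delta$, Algorithm 1 returns $\hat x$ with $\|\nabla\mathcal L(\hat x)\|\le\epsilon$. On every run, each worker draws $N/K$ samples and evaluates each at no more than two points, where*

$$N\le\Big(\frac{C\kappa^4\Delta}{\epsilon^2}\Big)^q\log\frac1\delta+\tilde O\Big(\kappa\Big(\frac{\kappa^4G}\epsilon\Big)^q+(\kappa^q+K)\frac{\kappa^{7/2}\Delta}{\epsilon^2}\Big)\tag{3}$$

*and $C$ is an absolute constant. The number of rounds is $\tilde O(\kappa^{7/2}\Delta/(\sqrt{1-\lambda}\,\epsilon^2))$, and each message holds $\tilde O(d_x+d_y)$ numbers.*

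**Theorem 4.6.** *Let $p\in(1,2]$, $\kappa\ge8$, $\Delta\ge1/\kappa$, $0<\epsilon\le1/100$ and $0<\delta\le1/4$. There are two problems with $d_x=1$ and $d_y=2$ that satisfy Assumptions 4.1–4.3 with $\ell=G=1$ and have the following property. Any randomized procedure that draws at most $N$ samples in total, and returns an $\epsilon$-stationary point with probability at least $1-\delta$ on both problems, has*

$$N\ge\frac14\Big(\frac{\kappa^4\Delta}{256000\,\epsilon^2}\Big)^q\log\frac1\delta.$$

*This holds even if each draw reveals the entire sample function, and computation and communication are free.*

**Corollary 4.7.**

*(a) For a polynomially small choice of $\delta$, Algorithm 1 gives $\mathbb E\|\nabla\mathcal L(\hat x)\|^2\le2\epsilon^2$.*

*(b) Suppose also that $p=2$ and all sampled gradients have variance at most $\sigma^2$. Treat $\sigma,\Delta,G$ as constants. A variant that restarts the tracker has the same guarantees with $\tilde O(\kappa^7/(K\epsilon^4)+\kappa^{7/2}/\epsilon^2)$ samples per worker and the same order of rounds.*

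*Remark 4.8.* As $\epsilon\to0$, the first term of (3) dominates. The two theorems therefore determine the sample complexity up to a factor depending only on $p$. The speedup in $K$ is linear, and the sample count does not depend on $\lambda$.

*Remark 4.9.* The step-size condition (114) of Y. Zhang et al. (2026) restricts their rate to $K=O(\kappa^4/\epsilon^2)$. In that range, for $p=2$ and up to logarithms, each term of our per-worker and round bounds is smaller than their bound. The problems in Theorem 4.6 satisfy all their assumptions except bounded variance. Together with Corollary 4.7(b), this shows that dropping that assumption costs at least a factor $\kappa$, up to logarithms.

*Remark 4.10.* Unlike their method, Algorithm 1 uses inner loops, mini-batches and repeated gossip. We claim optimality only for the sample bound of Theorem 4.5.

### 4.3. Key Innovations in Convergence Analysis

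**An estimation bound that is uniform in time.** The copies of the tracker are dependent, because they jointly determine the iterates. The usual proof for majority selection therefore does not apply. A product supermartingale handles the dependence, and its failure probability does not grow with the number of stages.

**Lemma 4.11.** *Consider an estimator with $m'$ copies whose sample vectors may depend on the past. Suppose that in stage $i$, on every worker, $\mathbb E[\|Z\|^p\mid\text{past}]\le a_i^p$, where the $a_i$ are fixed before the first stage and $\sum_i(a_i/z_i)^p\le\tau^p$. Let $\bar Z_i$ be the network average of $\mathbb E[Z\mid\text{past}]$. With probability at least $1-2e^{-m'}$, the output of every stage $t$ is within $\tau$ of $\sum_{i\le t}\bar Z_i$.*

**One correction step for both singular systems.** Only errors in the range of $H$ need to contract. Errors in its kernel do not affect (2), and they affect the distance to $Y^*(x)$ only to second order.

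**Lemma 4.12.** *Let $w^\circ\in\mathcal M$, $\|w-w^\circ\|\le r$ and $\|c-He\|\le\mu\tau$. If all calls inside $u=\mathrm{Solve}(w,c)$ succeed, then*

$$\|u\|\le1.1(\|Pe\|+\tau),\qquad\|P(e-u)\|\le0.6\|Pe\|+1.1\tau.$$

## 5. An Example

We report no experiments, but the following problem illustrates the wider scope. Let $(a,b,c)$ have finite moments of order $2p$, with $\Sigma=\mathbb E[aa^\top]$ singular and nonzero. Let $\phi\ge0$ have a Lipschitz gradient, and put

$$g(x,y;\xi)=\tfrac12(\langle a,y\rangle-\langle b,x\rangle)^2,\qquad f(x,y;\xi)=\tfrac12(\langle a,y\rangle-c)^2+\phi(x).$$

Then $g$ is PL, $Y^*(x)$ is a translate of $\ker\Sigma$, and $f\ge0$ is constant on it. Assumptions 4.1–4.3 hold. However, $\nabla_2f$ is unbounded, and so is the variance unless $aa^\top$ is deterministic.

## 6. Conclusions

Smoothness of the samples in $p$-th mean is enough for decentralized PL bi-level optimization. The optimal number of samples is $(\kappa^4\Delta/\epsilon^2)^{p/(p-1)}\log(1/\delta)$ up to constants. This is also the cost of estimating one lower-level curvature to accuracy $\epsilon^2/(\kappa^4\Delta)$. We leave open whether a single-loop method with one gossip step per iteration attains it.

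# A. Appendix

## A.1. Proof Sketch

**Step 1** (A.2) derives (2) and a descent inequality.

**Step 2** (A.3) shows that accurate estimates keep $y_t$ within $r$ of $Y^*(x_t)$ and give an accurate $d_t$.

**Step 3** (A.4, A.5) bounds the probability of inaccurate estimates.

**Step 4** (A.6) sums the descent inequality, allowing some $d_t$ to be wrong.

We use two published inequalities. A smooth $\mu$-PL function satisfies (Karimi et al., 2016, Theorem 2 and its proof)

$$\mathrm{dist}(y,Y^*(x))\le\kappa\|\nabla_2g(x,y)\|,\qquad\tfrac\mu2\,\mathrm{dist}(y,Y^*(x))^2\le g(x,y)-\min g(x,\cdot).\tag{4}$$

For $p\in(1,2]$, the map $a\mapsto\|a\|^{p-2}a$ is $(p-1)$-Hölder with constant $2^{2-p}$ (Rodomanov & Nesterov, 2020). Integrating along a segment gives

$$\|a+b\|^p\le\|a\|^p+p\langle\|a\|^{p-2}a,b\rangle+2\|b\|^p.\tag{5}$$

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $c$ with probability at most $1/c$.

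## A.2. Fundamental Lemmas

By Jensen's inequality, $f$ and $g$ are $1$-smooth, so $\|H\|,\|B\|\le1$. By (4),

$$\mathrm{dist}(y,Y^*(x'))\le\kappa\|x'-x\|\quad\text{for }y\in Y^*(x).\tag{6}$$

For $w^\circ=(x,y^\circ)\in\mathcal M$ and any $w'$, the Lipschitz Hessian gives

$$\|\nabla_2g(w')-B(x'-x)-H(y'-y^\circ)\|\le\tfrac12\|w'-w^\circ\|^2.\tag{7}$$

**Lemma A.1.** *At every $w^\circ\in\mathcal M$, the spectrum of $H$ lies in $\{0\}\cup[\mu,1]$, $PB=B$, and $P\nabla_2f=\nabla_2f$. The function $\mathcal L$ is differentiable and (2) holds. If $x\in\mathcal X$, then $\|v^*\|\le\kappa$, $\|\nabla\mathcal L(x)\|^2\le16\kappa^3\Delta$, and for all $x'$,*

$$\mathcal L(x')\le\mathcal L(x)+\langle\nabla\mathcal L(x),x'-x\rangle+2\kappa^3\|x'-x\|^2.\tag{8}$$

*Proof.* We have $H\succeq0$ because $y^\circ$ is a minimizer. Along a unit eigenvector with eigenvalue $h$, the PL inequality reads $h^2t^2\ge\mu ht^2+o(t^2)$. Thus $h=0$ or $h\ge\mu$.

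For a direction $a$, (6) gives $y_t\in Y^*(x+ta)$ with $\|y_t-y^\circ\|=O(t)$. Multiplying the vector in (7) by $I-P$ yields $t(I-P)Ba=O(t^2)$. Hence $PB=B$.

For $e\in\ker H$, (7) and (4) give a point of $Y^*(x)$ within $O(t^2)$ of $y^\circ+te$. Since $f(x,\cdot)$ is constant on $Y^*(x)$, we get $t\langle\nabla_2f,e\rangle=O(t^2)$. Hence $\nabla_2f$ lies in the range of $H$ and equals $Hv^*$.

Given $x'$, choose $y'\in Y^*(x')$ by (6), so that $\|w'-w^\circ\|^2\le2\kappa^2\|x'-x\|^2$. Expand $f(w')-f(w^\circ)$ to first order, write $\langle\nabla_2f,y'-y^\circ\rangle=\langle v^*,H(y'-y^\circ)\rangle$, and apply (7). This gives

$$|\mathcal L(x')-\mathcal L(x)-\langle\nabla_1f-B^\top v^*,x'-x\rangle|\le(1+\|v^*\|)\kappa^2\|x'-x\|^2,$$

which proves (2). For $x\in\mathcal X$, Assumption 4.3 gives $\|v^*\|\le\kappa$, and (8) follows. Minimizing (8) over $x'$ gives $\|\nabla\mathcal L(x)\|^2\le8\kappa^3(\mathcal L(x)-\inf\mathcal L)\le16\kappa^3\Delta$. ∎

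## A.3. Optimization Error

Suppose $\|w-w^\circ\|\le r$. The mean estimated by $\mathrm{Prod}(w,u;\beta,\cdot)$ is an average of $\nabla^2g(w')(0,u)$ over points $w'$ within $2r$ of $w^\circ$. A successful call therefore satisfies

$$\|(h_1,h_2)-(B^\top u,Hu)\|\le(\beta+2r)\|u\|.\tag{9}$$

**Proof of Lemma 4.12.** Let $u^*=(H+\mu I)^{-1}c$ and $\varepsilon_i=u_i-u^*$. Since $r\le\mu/100$, (9) shows that $n_i=h_{2,i}-Hu_i$ has norm at most $\mu\|u_i\|/21$. The iteration becomes

$$\varepsilon_{i+1}=2\nu X\varepsilon_i-\nu^2\varepsilon_{i-1}-\alpha n_i,\qquad X=\frac{(1+\nu^2)I-\alpha(H+\mu I)}{2\nu}.$$

We have $\alpha\mu=(1-\nu)^2$ and $2\alpha=(1+\nu)^2$, so $\|X\|\le1$. Let $U_k$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Then $\|U_k(X)\|\le k+1$ and

$$\varepsilon_i=\nu^i\big(U_i(X)-\nu U_{i-1}(X)\big)\varepsilon_0-\alpha\sum_{k=0}^{i-1}\nu^kU_k(X)\,n_{i-1-k}.$$

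Also $0.41\le\sqrt\nu\le e^{-0.4\sqrt\mu}$. With $A=6\sqrt\kappa$, this implies $(2i+1)\nu^{i/2}\le A/2$ and $(1+\sqrt\nu)^2/\sqrt\nu\le5$.

If $u^*=0$, all iterates vanish. Otherwise we show by induction that $\|\varepsilon_i\|\le(A\nu^{i/2}+\frac1{20})\|u^*\|$. Using this bound for earlier indices,

$$\frac{\|\varepsilon_i\|}{\|u^*\|}\le(2i+1)\nu^i+\frac{(1-\nu)^2}{21}\sum_{k\ge0}(k+1)\nu^k\Big(\frac{21}{20}+A\nu^{(i-1-k)/2}\Big)\le\Big(\frac A2+\frac{5A}{21}\Big)\nu^{i/2}+\frac1{20}.$$

This closes the induction. The choice of $J$ gives $A\nu^{J/2}\le1/20$, so $\|u-u^*\|\le\|u^*\|/10$.

Finally, the spectrum of $H$ gives $\|u^*\|\le\|Pe\|+\tau$ and $\|P(e-u^*)\|\le\frac12\|Pe\|+\tau$. Both claims follow. ∎

**Lemma A.2.** *As long as all previous initialization estimates have error at most $\tau_0$, the current point satisfies $\|y-y_{\rm in}\|\le2T_0G$. If all $T_0$ of them do, then $\mathrm{dist}(y_0,Y^*(x_0))\le r$.*

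*Proof.* Let $\Gamma_i$ be the optimality gap and $g_i$ the gradient of $g(x_0,\cdot)$ after $i$ steps. Then $\Gamma_0\le\kappa G^2/2$, and smoothness gives

$$\Gamma_{i+1}\le\Gamma_i-\tfrac12\|g_i\|^2+\tfrac12\tau_0^2\le(1-\mu)\Gamma_i+\tfrac12\tau_0^2.$$

The first inequality gives $\sum_i\|g_i\|^2\le\kappa G^2+T_0\tau_0^2$. Since $T_0\ge\kappa$, Cauchy–Schwarz bounds the path length by $T_0(G+2\tau_0)\le2T_0G$. The second gives $\Gamma_{T_0}\le\mu r^2/8+\mu r^2/800$, and (4) finishes the proof. ∎

**Lemma A.3.** *Suppose $\mathrm{dist}(y_t,Y^*(x_t))\le r$, $\|\hat V_t-V(w_t)\|\le\tau_0$, and all calls made inside $\mathrm{Solve}$ in iteration $t$ succeed. Then $\mathrm{dist}(y_{t+1},Y^*(x_{t+1}))\le r$, whatever $d_t$ is.*

*Proof.* Let $y^\circ\in Y^*(x_t)$ be nearest to $y_t$, and let $e=y_t-y^\circ$. By (7), $\|\hat g-He\|\le\tau_0+r^2/2\le0.051\mu r$. Lemma 4.12 gives $\|u\|\le1.2r$, so the clipping is inactive. It also shows that $e'=e-u$ has $\|Pe'\|\le0.66r$ and $\|e'\|\le2.2r$.

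Applying (7) and (4) at $y^\circ+(I-P)e'$ gives

$$\mathrm{dist}(y_{t+1},Y^*(x_t))\le\|Pe'\|+\tfrac\kappa2\|e'\|^2\le\tfrac34r.$$

By (6), moving $x$ adds at most $\kappa\eta=r/4$. ∎

**Lemma A.4.** *In the setting of Lemma A.3, suppose also that $x_t\in\mathcal X$ and that the $S+1$ direct calls to $\mathrm{Prod}$ in Step 2 succeed. Then $\|d_t-\nabla\mathcal L(x_t)\|\le\epsilon/100$.*

*Proof.* Use $w^\circ=(x_t,y^\circ)$ from the previous proof, and let $e_s=v^*-v_s$. For $j=1,2$ we have $\|\hat f_j-\nabla_jf(w^\circ)\|\le2r$. Minimality of $S$ gives $\kappa\omega_S>\epsilon/250$, hence $16\kappa r\le\omega_S/20$.

We prove by induction that

$$\|Pe_s\|\le\kappa\omega_s,\qquad\|v_s\|\le1.21\kappa\sum_{i<s}\omega_i\le7\kappa.$$

This holds for $s=0$. If it holds for $s$, then $He_s=\nabla_2f(w^\circ)-Hv_s$ and (9) give

$$\|\hat f_2-h_2-He_s\|\le2r+7\kappa\Big(\frac{\mu\omega_s}{140}+2r\Big)\le\frac{\omega_s}{10}.\tag{10}$$

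Apply Lemma 4.12 with $\tau=\kappa\omega_s/10$. It gives $\|v_{s+1}-v_s\|\le1.21\kappa\omega_s$ and $\|Pe_{s+1}\|\le0.71\kappa\omega_s$, which closes the induction.

The calculation in (10) also gives $\|d_t-\nabla_1f(w^\circ)+B^\top v_S\|\le\omega_S/10$. Since $B^\top e_S=B^\top Pe_S$, formula (2) bounds the total error by $1.1\kappa\omega_S\le\epsilon/100$. ∎

## A.4. Gradient Estimation Error

**Proof of Lemma 4.11.** Let $e_{j,t}$ be the exact network average of the accumulators of copy $j$ after stage $t$, minus $\sum_{i\le t}\bar Z_i$.

*Sampling error.* In stage $t$, each copy uses $n\ge(4000z_t)^q$ samples over the network. Each centered sample has conditional $p$-th moment at most $(2a_t)^p$. Applying (5) one sample at a time gives

$$\mathbb E[\|e_{j,t}\|^p\mid\text{past}]\le\|e_{j,t-1}\|^p+2n^{1-p}(2a_t)^p\le\|e_{j,t-1}\|^p+b_t,\qquad b_t=\Big(\frac{a_t}{500z_t}\Big)^p.$$

Put $b=(\tau/500)^p$, so that $\sum_tb_t\le b$. Given the past, the increments of different copies are independent. Since $1+s+s'\le(1+s)e^{s'}$ for $s,s'\ge0$, the process

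$$\exp\Big(-\frac{m'}b\sum_{i\le t}b_i\Big)\prod_{j=1}^{m'}\Big(1+\frac{\|e_{j,t}\|^p}b\Big)$$

is a nonnegative supermartingale that starts at $1$. By Ville's inequality, with probability at least $1-e^{-m'}$ the product over $j$ is at most $e^{2m'}$ for all $t$.

If at least half of the copies had $\|e_{j,t}\|>\tau/6$, that product would exceed $64^{m'/2}>e^{2m'}$. On this event, therefore, a majority of the copies have error at most $\tau/6$ at every stage.

*Averaging error.* Put $\bar z=\sum_iz_i$, which is at least the number of stages. Since $a_i\le\tau z_i$, each matrix $A$ of accumulators has $\mathbb E\|A\|_F\le K\tau\bar z$. By Lemma A.5, Markov's inequality and a union bound, some averaging error exceeds $\tau/6$ with probability at most $6\theta m'K\bar z^2=e^{-m'}$.

*Selection.* Outside these two failure events, a majority of the results lie within $\tau/3$ of the target. The selected ball then has radius at most $2\tau/3$, and it contains a member of that majority. Its center is within $\tau$ of the target. ∎

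In particular, take $a=\|u\|$ and $\tau=\beta\|u\|$. A call to $\mathrm{Prod}$ with $m'$ copies then fails with probability at most $2e^{-m'}$, conditionally on any past.

## A.5. Consensus Error

**Lemma A.5.** *Let $\theta<1/K$. Let the workers hold the columns of $A$, with mean $\bar a$. After $\mathrm{Avg}_\theta$ they all hold the same vector $a$, and $\|a-\bar a\|\le\theta\|A\|_F$.*

*Proof.* Chebyshev gossip computes $A'=A\,\Pi(W)$, where $\Pi(t)=\mathsf T_R(t/\lambda)/\mathsf T_R(1/\lambda)$ and $\mathsf T_R$ is the Chebyshev polynomial of the first kind. For $\lambda=0$ take $\Pi(t)=t$. Since $\mathsf T_R(1/\lambda)\ge\frac12e^{R\sqrt{1-\lambda}}$, we have $\|\Pi(W)-\frac1K\mathbf1\mathbf1^\top\|\le\theta$.

All entries of $\Pi(W)$ are thus positive, so the graph has diameter at most $R$. The second phase consequently gives every worker $a_i=\max_kA'_{ik}$. Hence $\|a-\bar a\|^2\le\sum_{i,k}(A'_{ik}-\bar a_i)^2\le\theta^2\|A\|_F^2$. ∎

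## A.6. Proof of Theorem 4.5

**Tracking.** At points within $2T_0G$ of $w_{\rm in}$, Assumption 4.1 gives $(\mathbb E\|V^{(k)}(w;\xi)\|^p)^{1/p}\le6T_0G$. By Lemmas A.2 and 4.11, if the earlier initialization estimates were $\tau_0$-accurate, the next one is too, except with probability $2e^{-m_1}$. At most $M$ calls use $m_1$ copies, including those inside $\mathrm{Solve}$. They all succeed except with probability $\delta/8$.

Clipping ensures $\|w_t-w_{t-1}\|\le2r$ on every run. After a successful initialization, the tracker therefore satisfies Lemma 4.11 with $a_0=6T_0G$ and $a_t=4r$ for $t\ge1$, and

$$\sum_t(a_t/z_t)^p\le2(\tau_0/2)^p\le\tau_0^p.$$

So all $\hat V_t$ are $\tau_0$-accurate, except with probability $2e^{-m}\le\delta/8$. On these events, Lemmas A.2 and A.3 give $\mathrm{dist}(y_t,Y^*(x_t))\le r$ for every $t$.

**Failed directions.** Let $F_t\in\{0,1\}$ indicate that a direct call to $\mathrm{Prod}$ in Step 2 of iteration $t$ fails. Given the history before that iteration,

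$$\Pr(F_t=1)\le\sum_{j\ge0}2e^{-m-2j}\le3e^{-m}\le(\delta/8)^4.$$

Put $\gamma_t=\|\nabla\mathcal L(x_t)\|$, $\psi_t=\min\{1,\eta\gamma_t/\Delta\}$ and $\vartheta=2\log(8/\delta)$. The weight $\psi_t$ is determined by the same history. By convexity, $e^{2\vartheta\psi_t}-1\le\psi_te^{2\vartheta}$, and $e^{2\vartheta}=(8/\delta)^4$. Therefore

$$\mathbb E\big[e^{\vartheta\psi_t(2F_t-1/2)}\mid\text{history}\big]\le e^{-\vartheta\psi_t/2}(1+\psi_t)\le1.$$

By Ville's inequality, except with probability $e^{-\vartheta/2}=\delta/8$,

$$\sum_{i\le t}\psi_i\big(2F_i-\tfrac12\big)\le\tfrac12\quad\text{for all }t.\tag{11}$$

**Descent.** Work on the three events above, and suppose $x_t\in\mathcal X$. Lemma A.1 and $\kappa\Delta\ge1$ give $\eta\gamma_t/\Delta\le4\eta\kappa^2\le1$, so $\psi_t=\eta\gamma_t/\Delta$.

If $F_t=0$, Lemma A.4 gives $\langle\nabla\mathcal L(x_t),d_t/\|d_t\|\rangle\ge\gamma_t-\epsilon/50$. If $F_t=1$, this inner product is at least $-\gamma_t$. In both cases (8) gives

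$$\mathcal L(x_{t+1})\le\mathcal L(x_t)-\frac\eta2\gamma_t+\Delta\psi_t\Big(2F_t-\frac12\Big)+\frac{\eta\epsilon}{40}.$$

We have $T\eta\epsilon\le17\Delta$. If $x_0,\dots,x_t\in\mathcal X$, summing and using (11) yields

$$\mathcal L(x_{t+1})\le\mathcal L(x_0)+\Delta-\frac\eta2\sum_{i\le t}\gamma_i.$$

By induction, all iterates lie in $\mathcal X$. Taking $t=T-1$ gives $\frac1T\sum_t\gamma_t\le4\Delta/(\eta T)\le\epsilon/4$. At least half of the indices thus have $\gamma_t\le\epsilon/2$.

**Output.** The $m$ drawn indices all miss this half with probability at most $2^{-m}\le\delta/8$. Some drawn index has $F_t=1$ with probability at most $3me^{-m}\le\delta/8$. Otherwise Lemma A.4 gives $\|\nabla\mathcal L(\hat x)\|\le\epsilon/2+\epsilon/50$. The total failure probability is at most $5\delta/8$.

**Cost.** Below, $C$ denotes absolute constants. We have $\kappa^2/\epsilon^2\le T\le C\kappa^3\Delta/\epsilon^2$. One stage of one copy uses at most $(4000z)^q+K$ samples over the network. There are $\tilde O(\sqrt\kappa\,T)$ stages in all, each with $\tilde O(1)$ copies, so the terms $K$ contribute $\tilde O(K\sqrt\kappa\,T)$. The other terms are as follows.

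- The tracker stages $t\ge1$ use at most $mT(C\kappa T^{1/p})^q=m(C\kappa T)^q$ samples, because $1+q/p=q$.
- The direct products use at most
$$T\,(C\kappa^2/\epsilon)^q\sum_{j\ge0}(m+2j)(4/5)^{qj}\le13m(C\kappa T)^q.$$
Here we used $T^{q-1}=(T^{1/p})^q\ge(\kappa/\epsilon)^q$.
- The calls inside $\mathrm{Solve}$ use $\tilde O(\kappa^q\sqrt\kappa\,T)$.
- The initialization and tracker stage $0$ use $\tilde O(\kappa(\kappa^4G/\epsilon)^q)$.

Since $m=O(\log(1/\delta))$, these add up to (3). Each stage takes $\tilde O(1/\sqrt{1-\lambda})$ rounds, with its copies sent together. ∎

## A.7. Proof of Theorem 4.6

We place a sharp minimum of $\mathcal L$ far from the initial point, so that a tiny change in one lower-level curvature moves it by more than its width. That change is hidden in a rare event, as in lower bounds for mean estimation (Devroye et al., 2016).

**Construction.** Let $\mu=1/\kappa$ and

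$$a=\frac{20\epsilon}\kappa,\quad b=10\mu a,\quad D=\frac\Delta{2a},\quad\gamma=\frac{8\mu b}D=\frac{64000\,\epsilon^2}{\kappa^4\Delta},\quad\pi=(4\gamma)^q.$$

The hypotheses give $a\le1/6$, $D\ge8b$, $\gamma\le\mu$ and $\pi\le1/4$. For $y=(y_1,y_2)$ put $\varrho(y)=\sqrt{b^2+(y_1-D)^2+y_2^2}$. Every worker has

$$f(x,y)=y_2,\qquad g(x,y;\zeta)=\Big(\mu+\frac\zeta2\Big)y_1^2-\frac{xy_1}4+\mu\big(y_2-a\varrho(y)\big)^2.$$

In problem $0$, $\zeta=0$ always. In problem $1$, $\zeta=\gamma/\pi$ with probability $\pi$, and $\zeta=0$ otherwise. Thus $\mathbb E\zeta=i\gamma$ in problem $i$, and $(\mathbb E\zeta^p)^{1/p}\le\gamma\pi^{-1/q}=1/4$.

**Regularity.** Since $\varrho^2$ is quadratic, the only nonquadratic term of $g$ is $-2\mu a\,y_2\varrho$. Along any unit-speed line in $y$,

$$|\varrho'|\le1,\qquad\varrho''=\frac{1-\varrho'^2}\varrho,\qquad|\varrho'''|=\frac{3|\varrho'|(1-\varrho'^2)}{\varrho^2}\le\frac2{\varrho^2}.$$

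As $|y_2|\le\varrho$ and $\varrho\ge b$, we get $|(y_2\varrho)''|\le3$ and $|(y_2\varrho)'''|\le5/b$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence $\nabla^2g$ is Lipschitz with constant $10\mu a/b=1$.

For $\zeta=0$,

$$\nabla^2_{yy}g=2\mu(1+a^2)I-2\mu a\nabla^2(y_2\varrho)$$

has spectrum in $[\mu,4\mu]$. Since $\zeta\ge0$, both problems are $\mu$-strongly convex in $y$, and Assumption 4.2 holds. By Minkowski's inequality, the smoothness constant in Assumption 4.1 is at most $4\mu+\frac14+\frac14\le1$. Also $\|\nabla f\|=1$.

**The hyper-objectives.** Put $\tilde a=a/\sqrt{1-a^2}\in[a,2a]$. The last term of $g$ vanishes exactly when $y_2=\tilde a\sqrt{b^2+(y_1-D)^2}$. In problem $i$, the mean of the other terms is minimized at $y_1=x/(8\mu+4i\gamma)$. Thus

$$\mathcal L_i(x)=\tilde a\sqrt{b^2+s_i(x)^2},\qquad s_i(x)=\frac x{8\mu+4i\gamma}-D.$$

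Take $x_0=0$ and $y_{\rm in}=(0,\tilde a\sqrt{b^2+D^2})$ in both problems. The initial gap is at most $\tilde aD\le\Delta$. Every sampled gradient of $g$ vanishes at this point, so $G=1$ is admissible.

If $|s_i(x)|\ge b$, then $|\mathcal L_i'(x)|\ge a/(12\sqrt2\,\mu)>\epsilon$. So every $\epsilon$-stationary point of $\mathcal L_0$ is below $8\mu(D+b)$, and every one of $\mathcal L_1$ is above $(8\mu+4\gamma)(D-b)$. Since $4\gamma(D-b)\ge16\mu b$, the two sets are disjoint.

**Testing.** Generate $\zeta_1,\dots,\zeta_N$ in advance and hand them out in the order requested. Let $E$ be the event that the output is $\epsilon$-stationary for $\mathcal L_0$. Correctness requires $\Pr_0(E)\ge1-\delta$ and $\Pr_1(E)\le\delta$.

In problem $1$, all $N$ values are zero with probability $(1-\pi)^N$. The procedure then sees exactly what it sees in problem $0$. Therefore

$$e^{-2\pi N}\le(1-\pi)^N\le\frac\delta{1-\delta}\le\sqrt\delta,$$

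and $N\ge\log(1/\delta)/(4\pi)$. ∎

## A.8. Proof of Corollary 4.7

(a) On every run, $\|\hat x-x_0\|\le\eta T$. By (4), some $y\in Y^*(\hat x)$ lies within $\kappa(G+\eta T)$ of $y_{\rm in}$. By (2) and smoothness,

$$\|\nabla\mathcal L(\hat x)\|\le2\kappa\|\nabla f(\hat x,y)\|\le\Lambda:=4\kappa^2(G+\eta T).$$

The number $\Lambda$ does not depend on $\delta$. Taking $\delta=\epsilon^2/\Lambda^2$ gives $\mathbb E\|\nabla\mathcal L(\hat x)\|^2\le\epsilon^2+\delta\Lambda^2=2\epsilon^2$.

(b) We may assume $\sigma\ge1$. Make three changes to Algorithm 1:

- Replace $z_{\rm in}$ by $2\sigma/\tau_0$.
- Restart the tracker at the current point every $Q=\lceil\kappa^2\rceil$ iterations, with $m_1$ copies and with $z=160\kappa\sqrt Q$ in the difference stages.
- Divide every $\theta$ by $6T_0G+4rT$.

The sampling part of the proof of Lemma 4.11 uses only that the centered vectors have $p$-th moment at most $(2a_i)^p$. For $Z=V^{(k)}(w;\xi)$ this now holds with $a_i=\sigma$. The averaging part uses only the first moment of $Z$. As long as the initialization has not failed, this is at most $6T_0G+4rT$, and the smaller $\theta$ compensates for it.

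Each initialization estimate and each tracker epoch is therefore $\tau_0$-accurate except with probability $2e^{-m_1}$. The number of estimators with $m_1$ copies is still at most $M$. The rest of the proof of Theorem 4.5, and part (a), are unchanged.

Apart from rounding terms, the tracker now uses

$$\tilde O\Big(\frac TQ\cdot\frac{\sigma^2\kappa^6}{\epsilon^2}+T\kappa^4\Big)=\tilde O(\kappa^7/\epsilon^4)$$

samples. The direct products use $\tilde O(T\kappa^4/\epsilon^2)=\tilde O(\kappa^7/\epsilon^4)$. The initialization uses $\tilde O(\kappa^7/\epsilon^2)$, and the calls inside $\mathrm{Solve}$ use $\tilde O(\kappa^{11/2}/\epsilon^2)$. Rounding adds $\tilde O(K\kappa^{7/2}/\epsilon^2)$. Dividing by $K$ proves the claim. ∎
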